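# The Sample Complexity of Evaluating Co-Regularized Kernel Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rademacher complexity of a co-regularized kernel class controls the gap between training and test error, but it cannot tell us whether the two views contain good predictors that agree. We determine how much data it takes to find this out. We assume bounded kernels, bounded labels, squared loss, and i.i.d. sampling. The distribution is otherwise arbitrary. Our target is the optimal value of the population co-regularized least squares objective. Let $T$ be the scale of the problem, which for a single view is the reciprocal of the regularization parameter. For fixed $\varepsilon,\delta\in(0,1/2)$ and large $T$, we estimate the value to within $\varepsilon$, up to the effect of discarding an event of probability $T^{\delta-1}$. The estimator uses $O_\delta(T\log^2(1/\varepsilon)/\log T)$ unlabeled examples and $T^\delta\sqrt{1+D}$ labels. Here $D$ is at most the population version of the trace that governs the Rademacher complexity. In the worst case, for small $\varepsilon$, the total sample size is optimal up to a factor depending only on $\delta$. The number of labels and the discarded probability are optimal up to factors of order $T^\delta$. If nothing may be discarded, order $T$ examples are necessary.

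## 1 Introduction

A user of multi-view learning has to choose views, and the choice rests on an assumption: each view should contain an accurate predictor, so that asking for agreement removes only bad predictors. One would like to check this assumption before paying for a full training set. This paper asks how much labeled and unlabeled data the check requires, when nothing is known about how the views depend on each other or on the label.

We work with co-regularized least squares (CoRLS) [10, 3], whose views are two reproducing kernel Hilbert spaces (RKHS's). Rosenberg and Bartlett [9] gave a trace formula for the Rademacher complexity of its hypothesis class, and Sindhwani and Rosenberg [11] later identified that class as a ball in a single RKHS. These results control estimation error. Rosenberg and Bartlett pointed out that they leave absolute performance open, and asked whether the formula could help in choosing views. What is missing is the approximation error. The obvious way to measure it is to train the model, which is the expense we hoped to avoid.

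In structured linear models, one can do better than training. For isotropic Gaussian inputs in dimension $n$, the unexplained variance can be estimated from $O(\sqrt n)$ examples [4, 15]. A similar saving is known for testing linear separability [1]. The closest work to ours is that of Kong and Valiant [6]. They allow an unknown covariance of bounded norm, and reach accuracy $O(\varepsilon)$ with $O_\varepsilon(n^{1-\sqrt\varepsilon})$ examples. For this, the input must be a linear image of a vector with independent coordinates, and the label must be a bounded-norm linear function plus independent noise. They treat arbitrary labels only when the covariance is essentially known and fourth moment conditions hold, and they expected that a fully general version of their theorem would fail. Kernel feature maps seldom meet these conditions. The recent paper [17] studies the related problem of continuing a ridge bias curve to smaller penalties, and shows that it is ill-posed.

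A second line of work concerns discrete distributions. If all nonzero probabilities are at least $1/n$, the support size can be estimated from order $n/\log n$ examples [14], and the sharp rate for error $\varepsilon n$ is $n\log^2(1/\varepsilon)/\log n$ [16]. In kernel terms, these results concern the case where any two feature vectors are equal or orthogonal.

Our main result, Theorem 2, shows that the discrete rate is attainable for every pair of bounded kernels and every distribution with bounded labels, with one qualification. The estimate is an approximate lower bound on the CoRLS value, and an approximate upper bound on the value that remains after a very rare event is discarded. Theorem 1 shows that the rate cannot be improved in the worst case, and that the qualification cannot be removed. So the doubt expressed in [6] is justified for the exact value, but rare events are the only obstacle to a sublinear sample size.

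Few of the examples need labels. The bound of [9] becomes useful once the number of labels exceeds a normalized trace $\bar U^2$. For evaluating the views, about $1+\bar U$ labels suffice, up to an arbitrarily small power of the scale $T$.

Parts of the method are borrowed. Approximating an inverse covariance by a polynomial, and estimating its terms without bias, is the approach of [6]. Expanding around a covariance estimated from separate data appears in [7]. The use of Chebyshev polynomials of logarithmic degree, and our main lower bound, follow [16]. The new ingredient is a procedure that finds the event to discard. Iterated outlier removal is an old idea (see e.g. [5]), but here the outliers are defined by vectors that we have too little data to learn, and each removal changes those vectors.

Section 2 defines the problem. We state the theorems in Section 3, interpret them in Section 4, and give the proofs in Section 5.

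## 2 The Value of a Pair of Views

Let $\mathcal F$ and $\mathcal G$ be separable RKHS's of functions on $\mathcal X$, with measurable kernels satisfying $k_{\mathcal F}(x,x)\le1$ and $k_{\mathcal G}(x,x)\le 1$. Let $(X,Y)$ have any distribution on $\mathcal X\times[-1,1]$. For $\gamma_{\mathcal F},\gamma_{\mathcal G}>0$ and $\lambda\ge0$, the population CoRLS objective is

$$
E\left[\frac{(f(X)-Y)^2+(g(X)-Y)^2}{2}+\lambda\,(f(X)-g(X))^2\right]+\gamma_{\mathcal F}\|f\|_{\mathcal F}^2+\gamma_{\mathcal G}\|g\|_{\mathcal G}^2 .
$$

We call its minimum $Q_0$ the *value* of the pair of views. It lies in $[0,1]$, and it is small exactly when the views contain accurate predictors of moderate norm that agree. Our $\lambda$ multiplies an average, whereas the parameter in [9] multiplies a sum over the unlabeled points.

### 2.1 Notation and Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm in finite dimensions, $\|\cdot\|$ for a Hilbert space or operator norm, and $\|\cdot\|_{\rm HS}$ for the Hilbert-Schmidt norm. For a random vector $Z$, we write $\|Z\|_p$ for the $L^p$ norm of its length. Logarithms are natural unless a base is shown.

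Let $\mathcal H$ be the space of pairs $w=(f,g)$, with $\|w\|^2=\gamma_{\mathcal F}\|f\|_{\mathcal F}^2+\gamma_{\mathcal G}\|g\|_{\mathcal G}^2$. Define

$$
\Phi(x)w=\left(\frac{f(x)}{\sqrt2},\ \frac{g(x)}{\sqrt2},\ \sqrt\lambda\,(f(x)-g(x))\right),\qquad t=\left(\frac Y{\sqrt2},\ \frac Y{\sqrt2},\ 0\right).
$$

Writing $\Phi$ for $\Phi(X)$, we have

$$
Q_0=\min_{w\in\mathcal H}\ E|\Phi w-t|^2+\|w\|^2,\qquad \|\Phi(x)\|_{\rm HS}^2\le T,\qquad |t|\le1, \tag{1}
$$

where the *scale* is

$$
T=\left(\tfrac12+\lambda\right)\left(\gamma_{\mathcal F}^{-1}+\gamma_{\mathcal G}^{-1}\right).
$$

Our upper bound applies to any problem of the form (1), with a known map $\Phi(x):\mathcal H\to\mathbf R^r$ and a known function $t=t(X,Y)$. It therefore also covers the second loss functional of [9], any number of views, and single-view kernel ridge regression, for which $T=1/\gamma$. We write $\Sigma=E\,\Phi^*\Phi$.

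## 3 Results

### 3.1 Trimming the Objective

A predictor with $\|w\|\le1$ can have loss of order $T$ at some inputs. Thus an event of probability about $1/T$ can change $Q_0$ by a constant, although a sample of size $o(T)$ will almost never contain it. We define the *trimmed value*

$$
Q_\alpha=\inf\left\{E\left[1_S(X)\,|\Phi w-t|^2\right]+\|w\|^2\ :\ w\in\mathcal H,\ \Pr(X\notin S)\le\alpha\right\}.
$$

Clearly $Q_\alpha\le Q_0$. We will see in Section 4.1 that a small trimmed value still guarantees a good predictor for the original distribution.

### 3.2 Setup for the Theorems

An estimator receives $\ell$ i.i.d. labeled examples and, independently, $u$ i.i.d. examples from the marginal distribution of $X$. We call it *$(\varepsilon,\alpha)$-accurate* if, for every distribution, its output satisfies

$$
Q_\alpha-\varepsilon\ \le\ \hat Q\ \le\ Q_0+\varepsilon \tag{2}
$$

with probability at least $2/3$.

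The number of labels we need depends on the effective dimension

$$
D=E\left\langle\Phi^*t,\ (\Sigma+I)^{-1}\Phi^*t\right\rangle\le T .
$$

To relate $D$ to Rademacher complexity, consider the population co-regularized class

$$
\mathcal J=\left\{(f+g)/2\ :\ \gamma_{\mathcal F}\|f\|_{\mathcal F}^2+\gamma_{\mathcal G}\|g\|_{\mathcal G}^2+\lambda E(f(X)-g(X))^2\le1\right\}.
$$

The theorem of [9] says that the empirical Rademacher complexity is $U/\ell$, up to a constant factor. For the class $\mathcal J$, their trace is $U^2=4\sum_{i\le\ell}\sup_{h\in\mathcal J}h(x_i)^2$. Put $\bar U^2=EU^2/\ell$.

For CoRLS we have $\langle w,\Phi^*t\rangle=Y(f(X)+g(X))/2$ and $\langle w,\Sigma w\rangle\ge\lambda E(f(X)-g(X))^2$. Since $\langle z,(\Sigma+I)^{-1}z\rangle$ is the maximum of $\langle w,z\rangle^2$ subject to $\langle w,(\Sigma+I)w\rangle\le1$, we get

$$
D\le\bar U^2/4 . \tag{3}
$$

### 3.3 Theorems

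We begin with the lower bounds, which hold even when the two views coincide.

**Theorem 1.** *There is a universal constant $c>0$ with the following property. Let $0<\varepsilon\le1/1600$, $\lambda\in[0,1]$, $T\ge T_0(\varepsilon)$, and $\gamma_{\mathcal F}=\gamma_{\mathcal G}=(1+2\lambda)/T$. Each statement below holds for a suitable kernel bounded by $1$, used in both views.*

*(a) If $\alpha\le\varepsilon$, every $(\varepsilon,\alpha)$-accurate estimator has*
$$\ell+u\ge c\,\frac{T\log^2(1/\varepsilon)}{\log T}.$$

*(b) If $\alpha\le1/T$, every $(\varepsilon,\alpha)$-accurate estimator has $\ell+u\ge T/36$.*

*(c) Let $\alpha\le\varepsilon$, and let $k\le T/6$ be a positive integer. There is a marginal distribution, under which $D\le k$, for which $(\varepsilon,\alpha)$-accuracy requires $\ell\ge\sqrt{2k/3}$ even if the marginal is known.*

Our main theorem gives one estimator that comes close to all three limits at once.

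**Theorem 2.** *For every $\delta\in(0,1/2)$ there is a constant $C_\delta$ with the following property. Let $\varepsilon\in(0,1/2)$ and $T\ge T_0(\varepsilon,\delta)$. There is an estimator such that, for every problem of the form (1) and every distribution, if*

$$
u\ \ge\ C_\delta\,\frac{T\log^2(1/\varepsilon)}{\log T}\qquad\text{and}\qquad \ell\ \ge\ T^\delta\sqrt{1+D},
$$

*then (2) holds with $\alpha=T^{\delta-1}$, with probability at least $1-T^{-\delta/30}$. The estimator does not need to know $D$. For CoRLS, it uses a number of kernel evaluations and arithmetic operations that is polynomial in $\ell+u$.*

Since $D\le T$ and $\delta<1/2$, the label requirement is always $o(T/\log T)$. A labeled example can also serve as an unlabeled one. Thus for small fixed $\varepsilon$, the minimax total sample size for $(\varepsilon,T^{\delta-1})$-accuracy is

$$
\Theta_\delta\!\left(\frac{T\log^2(1/\varepsilon)}{\log T}\right),
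$$

with or without a separate source of unlabeled data.

## 4 Discussion

### 4.1 What Trimming Costs

For a user who clips predictions to $[-1,1]$, trimming costs almost nothing. On the retained set, the squared error of the clipped average of $f$ and $g$ is at most the CoRLS loss, by convexity. Elsewhere it is at most $4$. Hence (2) implies

$$
\inf_{\|(f,g)\|\le1}E\left(\mathrm{clip}\left(\frac{f(X)+g(X)}2\right)-Y\right)^2\ \le\ \hat Q+\varepsilon+4\alpha .
$$

So a small $\hat Q$ certifies that the views yield a good predictor. A large $\hat Q$ certifies that every pair $(f,g)$ has a large CoRLS objective.

Under a weak moment condition, we can estimate the untrimmed value itself.

**Proposition 1.** *Suppose that $E|\Phi w|^4\le\kappa\,(E|\Phi w|^2+\|w\|^2)^2$ for all $w$. Then $Q_0-Q_\alpha\le16\sqrt{\alpha\kappa}+2\alpha$.*

*Proof.* We may assume $\sqrt{\alpha\kappa}\le1/2$. Take $w$ and $S$ with $\Pr(X\notin S)\le\alpha$ and trimmed objective at most $1$, and put $z=E|\Phi w|^2+\|w\|^2$. Then $E[1_S|\Phi w|^2]+\|w\|^2\le4$, and Cauchy-Schwarz gives $E[1_{S^c}|\Phi w|^2]\le\sqrt{\alpha\kappa}\,z$. Thus $z\le8$, and $E[1_{S^c}|\Phi w-t|^2]\le16\sqrt{\alpha\kappa}+2\alpha$. □

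The hypothesis always holds with $\kappa=T$, since $|\Phi w|^2\le T\|w\|^2$. If it holds with $\kappa=T^{1-2\delta}$, then Theorem 2 estimates $Q_0$ to within $\varepsilon+o(1)$. This needs no independence among the features and no model for the labels.

### 4.2 Interpretation for the Choice of Views

Suppose we have at most $T^{\delta/60}$ candidate pairs of views, each of scale at most $T$ and each meeting the sample size conditions of Theorem 2. We can evaluate all of them on the same data and select the smallest estimate. With probability at least $1-T^{-\delta/60}$, the trimmed value of the selected pair exceeds the best untrimmed value by at most $2\varepsilon$.

By (3), the trace of [9] bounds the number of labels needed for this comparison: $T^\delta(1+\bar U)$ are enough, where $\bar U$ is the largest value among the candidates. This can be far too few for training. In the example used for Theorem 1(c), $D$ is of order $k$ and $Q_0\le1/2$, yet every learning algorithm has average squared error at least $1-\ell/k$. When $k$ is of order $T$, we can evaluate the views at a sample size where no algorithm does appreciably better than predicting zero.

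The theorem also has a use that involves no labels. In the framework of [2], one needs to know which predictors from one view have a match in the other. Given $f:\mathcal X\to[-1,1]$, take $t=f(X)$ and use the single view $\mathcal G$. Then $Q_0=\min_g E(f(X)-g(X))^2+\gamma\|g\|_{\mathcal G}^2$ measures how incompatible $f$ is with $\mathcal G$. For fixed accuracy we can estimate it, in the sense of (2), from $O(\gamma^{-1}/\log\gamma^{-1})$ unlabeled examples.

## 5 Proofs

### 5.1 Proof of Theorem 1

Let $\tau=1/(2\gamma_{\mathcal F})$, so that $T/6\le\tau\le T/2$. For a fixed set $S$, the trimmed objective is convex and symmetric in $(f,g)$. We may therefore take $f=g$, which reduces it to

$$
E\left[1_S(f(X)-Y)^2\right]+\|f\|_{\mathcal F}^2/\tau .
$$

**Part (a).** We use the moment matching method of [16]. Take the kernel $1\{x=x'\}$ on the positive integers, and $Y\equiv1$. If $X$ has probability vector $\pi$, then minimizing one coordinate at a time gives

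$$
Q_0=F(\pi):=\sum_a\frac{\pi_a}{1+\tau\pi_a}.
$$

The function $F$ is $1$-Lipschitz in the $\ell_1$ norm on nonnegative vectors. Hence $Q_\alpha\ge Q_0-\alpha$, and (2) implies $|\hat Q-F(\pi)|\le2\varepsilon$.

Put $L=\lceil2\log_2\tau\rceil$ and $\beta=128L^2/\log^2(1/\varepsilon)$. For large $T$ we have $\beta\ge8$. By a classical formula [12, §2.11], the best uniform approximation to $1/z$ on $[2,\beta]$ by polynomials of degree $L$ has error

$$
\frac12\left(\frac12-\frac1\beta\right)\left(\frac{\sqrt\beta-\sqrt2}{\sqrt\beta+\sqrt2}\right)^L .
$$

By duality (see [16]), twice this error is the difference in $E[1/z]$ between two distributions on $[2,\beta]$ whose first $L$ moments agree. Shifting by one, we get random variables $Z,Z'\in[1,\beta-1]$ with the same first $L$ moments and

$$
E\frac1{1+Z}-E\frac1{1+Z'}\ \ge\ \frac14e^{-4L\sqrt{2/\beta}}=\frac{\sqrt\varepsilon}4\ \ge\ 10\varepsilon .
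$$

Given $Z$, let $\xi$ equal $Z$ with probability $1/Z$, and $0$ otherwise. Then $E\xi=1$, $E\xi^j=EZ^{j-1}$ for $j\ge1$, and $E[\xi/(1+\xi)]=E[1/(1+Z)]$.

Draw $\lfloor\tau\rfloor$ independent copies $\xi_a$, put $\tilde\pi_a=\xi_a/\tau$, and let $\pi$ be $\tilde\pi$ normalized (any fixed distribution if $\tilde\pi=0$). This defines a prior on $\pi$, and $Z'$ defines a second prior in the same way. By Chebyshev's inequality, with probability $1-o(1)$ we have $\sum_a\tilde\pi_a=1+o(1)$ and $F(\pi)=E[1/(1+Z)]+o(1)$, and likewise for $Z'$. So an accurate estimator identifies the prior with probability at least $2/3-o(1)$.

Suppose it uses at most $n=\lfloor\tau L/(8e\beta)\rfloor$ examples. Draw independent Poisson counts with means $2n\tilde\pi_a$. Their total is at least $n$ with probability $1-o(1)$. Listed in random order, the counted points are i.i.d. from $\pi$. Thus the counts also identify the prior with probability at least $2/3-o(1)$.

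Each Poisson mean is at most $\mu=2n\beta/\tau\le L/(4e)$, and its first $L$ moments are the same under both priors. Expanding $e^{-z}z^j/j!$ in powers of $z$, we see that the two laws of a single count differ in total variation by at most

$$
\sum_{i+j>L}\frac{\mu^{i+j}}{i!\,j!}=\sum_{j>L}\frac{(2\mu)^j}{j!}\le2^{-L}.
$$

The counts are independent under each prior, so their joint laws differ by at most $\tau2^{-L}\le1/\tau$. This is a contradiction. Since $n$ is at least a universal constant times $T\log^2(1/\varepsilon)/\log T$, part (a) follows.

**Part (b).** Take two inputs $x_0,x_1$, with labels $1$ and $0$ respectively. Use the kernel $\phi(x)\phi(x')$, where $\phi(x_0)=\tau^{-1/2}$ and $\phi(x_1)=1$. If $x_1$ has probability $\pi$, then in terms of $v=f(x_0)$ the objective is

$$
(1-\pi)(1-v)^2+(1+\pi\tau)v^2 .
$$

Its minimum is $1/2$ for $\pi=0$, and $3/4-o(1)$ for $\pi=2/\tau$. In both cases $Q_\alpha=Q_0$, since no point of positive probability can be discarded. The two samples differ in total variation by at most $2(\ell+u)/\tau$, and accuracy forces this to be at least $1/3$.

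**Part (c).** Take the kernel $1\{x=x'\}$ and $X$ uniform on $\{1,\dots,k\}$. We have $\langle w,\Sigma w\rangle\ge k^{-1}((f(x)+g(x))/2)^2$ for each such $x$, so $D\le k$.

If $Y$ is an independent random sign, then $Q_\alpha\ge1-\alpha$. If $Y=\sigma_X$ for a fixed sign vector $\sigma$, then $Q_0=1/(1+\tau/k)\le1/2$. When $\sigma$ is uniformly random, the two experiments coincide unless a labeled input is repeated. A repeat has probability at most $\ell^2/(2k)$, which must therefore be at least $1/3$. □

### 5.2 Proof of Theorem 2

We first change coordinates, so that the value is determined by about $\log T$ moments of the form $\langle b,A^jb\rangle$. These moments have unbiased estimates, but rare inputs can make the variances too large. The central step constructs a set $S$ on which this does not happen. We then estimate the moments on $S$ and combine them.

Throughout, $T$ is sufficiently large in terms of $\varepsilon$ and $\delta$. All $o(1)$ terms are uniform over problems and distributions.

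#### 5.2.1 Fixing the Parameters

We use Rosenthal's inequality in the following form [8]. For $p\ge2$ there is a constant $R_p\ge1$ such that independent random vectors $\xi_i$ in any Euclidean space satisfy

$$
E\Big|\sum_i(\xi_i-E\xi_i)\Big|^p\le R_p^p\left[\Big(\sum_iE|\xi_i|^2\Big)^{p/2}+\sum_iE|\xi_i|^p\right]. \tag{4}
$$

The following constants depend only on $\delta$:

$$
p=20/\delta,\qquad c_p=2R_p,\qquad \rho=\frac1{64(4c_p+1)}\le\frac1{320}.
$$

The remaining parameters are

$$
K=\left\lfloor\frac{\delta\log_2T}{25}\right\rfloor,\qquad d=\left\lfloor\frac{\delta\log T}{100\log(9/\rho)}\right\rfloor,\qquad s=\frac{d^2}{2\log^2(8/\varepsilon)},
$$

$$
m=\left\lceil\frac Ts\right\rceil,\qquad n_0=\left\lceil\frac{20\,T\log T}s\right\rceil,\qquad \ell'=\left\lfloor\frac{\ell}{K+2}\right\rfloor,\qquad\Lambda=\ell\,T^{-\delta/2}.
$$

Note that $s\to\infty$. For large $T$ we have $1\le s\le\log^2T$, $m\le T$, and $\ell'\ge\ell/\log T$.

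We use one initial unlabeled batch of size $n_0$, at most $K+d$ unlabeled batches of size $m$, and $K+2$ labeled batches of size $\ell'$. The total number of unlabeled examples is $O(T\log T/s)$, which is at most $C_\delta T\log^2(1/\varepsilon)/\log T$.

#### 5.2.2 Changing Coordinates

Let $\hat\Sigma$ be the average of $\Phi^*\Phi$ over the initial batch, and put $P=\hat\Sigma+sI$. Let $w^\star$ be the minimizer in (1).

**Lemma 1.** *With probability at least $1-2/T$, we have $2P\succeq\Sigma+sI$ and $\langle w^\star,\hat\Sigma w^\star\rangle\le\varepsilon s/4$.*

*Proof.* We use the intrinsic matrix Bernstein inequality [13, Thm 7.3.1]. It says that if $Z_i$ are independent centered symmetric matrices with $\|Z_i\|\le R$ and $\sum_iEZ_i^2\preceq V$, and $v=\|V\|$, then

$$
\Pr\Big(\Big\|\sum_iZ_i\Big\|\ge z\Big)\le\frac{8\operatorname{tr}V}{v}\exp\left(-\frac{z^2}{2v+2Rz/3}\right)\qquad\text{for }z\ge\sqrt v+R/3 .
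$$

Take

$$
Z_i=n_0^{-1}(\Sigma+sI)^{-1/2}\left(\Phi(X_i)^*\Phi(X_i)-\Sigma\right)(\Sigma+sI)^{-1/2},\qquad R=\frac T{sn_0}\le\frac1{20\log T}.
$$

Then $\sum_iEZ_i^2\preceq R\,\Sigma(\Sigma+sI)^{-1}$. Raising the top eigenvalue of this bound to $R$ gives a $V$ with $v=R$ and $\operatorname{tr}V\le R(1+T)$. So $\|\sum_iZ_i\|>1/2$ has probability at most $8(1+T)T^{-15/7}\le1/T$, which gives the first claim. In infinite dimensions, we apply this argument to increasing finite-dimensional compressions and pass to the limit.

Since $Q_0\le1$, the variable $|\Phi w^\star|^2$ is at most $T$ and has mean at most $4$. By the Chernoff bound, its sample average exceeds $z\ge4e$ with probability at most $(4e/z)^{n_0z/T}$. For $z=\varepsilon s/4$, this is at most $(16e/(\varepsilon s))^{5\varepsilon\log T}\le1/T$. □

From now on we condition on an initial batch satisfying Lemma 1. Define

$$
\Psi(x)=\Phi(x)(2P)^{-1/2},\qquad A_S=E[1_S\Psi^*\Psi].
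$$

Then $\|\Psi(x)\|_{\rm HS}^2\le m$ and $0\preceq A_S\preceq A_{\mathcal X}\preceq I$. Consequently, for $v\in\mathcal H$ and any random vector $h\in\mathbf R^r$,

$$
\|\Psi v\|_2\le\|v\|,\qquad\|E\,\Psi^*h\|\le\|h\|_2 . \tag{5}
$$

We also have $E\|\Psi^*t\|^2\le D$, because $2P\succeq\Sigma+I$.

We suppress labeled examples of very large influence by putting

$$
\tilde t=t\cdot1\{\|\Psi^*t\|\le\Lambda\},\qquad\psi=\Psi^*\tilde t,\qquad b=E\psi .
$$

By Markov's inequality and (5),

$$
\Pr(\tilde t\ne t)\le T^{-\delta},\qquad\|b\|\le1,\qquad E\|\psi\|^2\le D,\qquad E\langle\psi,v\rangle^2\le\|v\|^2 . \tag{6}
$$

Below, $\hat b$ denotes the average of $\psi$ over a fresh labeled batch, and $\hat A_S$ denotes the average of $1_S\Psi^*\Psi$ over a fresh unlabeled batch.

#### 5.2.3 Bounding the Sampling Noise

An element $W\in\mathcal H^d$ is a list of $d$ columns, and operators on $\mathcal H$ act on each column. We write $W(x)=\Psi(x)W\in\mathbf R^{r\times d}$. From here on, $X$ is independent of all the data.

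By (5), applying $A_S$ does not increase the $L^2$ norm of the function $W(\cdot)$, but it can greatly increase the $L^p$ norm. The next lemma shows that the sampling error is better behaved: it is bounded on $L^p$, even after we apply an arbitrary contraction.

**Lemma 2.** *Fix a set $S$, an element $W\in\mathcal H^d$, and an operator $B$ on $\mathcal H$ with $\|B\|\le1$. Then*

$$
\big\|\Psi(X)B(\hat A_S-A_S)W\big\|_p\le c_p\,\|1_SW(X)\|_p,\qquad\big\|\Psi(X)B(\hat b-b)\big\|_p\le T^{1/2-3\delta/10}.
$$

*Proof.* Let $\omega(x,x')=\|\Psi(x)B\Psi(x')^*\|_{\rm HS}/m$. Then $\omega\le1$, and

$$
mE\,\omega(x,X)^2=m^{-1}\operatorname{tr}\left(\Psi(x)BA_{\mathcal X}B^*\Psi(x)^*\right)\le1 .
$$

In the same way, $mE\,\omega(X,x')^2\le1$.

Put $h(x)=1_S(x)|W(x)|$. For fixed $x$, the vector $\Psi(x)B\hat A_SW$ is a sum of $m$ independent terms, of lengths at most $\omega(x,X_i)h(X_i)$. Each of the two terms in the bracket in (4) is at most $mE[\omega(x,X_1)^2h(X_1)^p]$. For the first term, this is Jensen's inequality for a measure of mass at most one. For the second, it follows from $\omega\le1$. Averaging over $x$ bounds the $p$th moment by $2R_p^p\,Eh^p$, which proves the first claim.

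For fixed $x$, the vector $\Psi(x)B\hat b$ is a sum of independent terms of length at most $\sqrt m\,\Lambda/\ell'$. By (6), their second moments add up to at most $m/\ell'$. So (4) bounds the centered $L^p$ norm by

$$
c_p\sqrt m\,\max\left\{\ell'^{-1/2},\ \Lambda/\ell'\right\}\le c_p\,T^{1/2-\delta/2}\log T\le T^{1/2-3\delta/10}.\qquad\square
$$

#### 5.2.4 Choosing the Event to Discard

For a set $S$, let $u_j=A_S^jb$, and define

$$
\chi(S)=\max_{0\le j<d}\ \sup_{\|v\|\le1}\ \frac1m\,E\left[1_S\,|\Psi u_j|^2\,|\Psi v|^2\right].
$$

This quantity will control the variance of the moment estimates. It is always at most $1$, and we need it to be a negative power of $T$. It would be natural to discard the inputs where some $|\Psi u_j|$ is large. However, the $u_j$ are unknown, and they depend on what we discard. We therefore run a noisy iteration for the $u_j$, and shrink the set as we go.

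Let $N$ be the shift on $\mathcal H^d$, given by $N(w_0,\dots,w_{d-1})=(0,w_0,\dots,w_{d-2})$. Write $[v]=(v,0,\dots,0)$, and set $\theta_k=8^k\,T^{1/2-\delta/4}$. Start from $W_0=0$ and $S_0=\mathcal X$. For $k=1,\dots,K$, take fresh batches and compute

$$
W_k=\rho[\hat b]+\rho N\hat A_{S_{k-1}}W_{k-1},\qquad S_k=\{x\in S_{k-1}:|W_k(x)|\le\theta_k\}.
$$

The output is $S=S_K$.

**Lemma 3.** *We have $\Pr(X\notin S)\le T^{\delta/2-1}$, where the probability includes the data. Moreover, $\sqrt{E\chi(S)}\le6\rho^{-d}2^{-K}$.*

*Proof.* The iterates need not converge, because every round adds new noise. We will split off a noise part that is controlled in $L^p$, and show that the remainder converges geometrically. Probabilities and $L^p$ norms in this proof are taken over both the data and $X$.

*Scales.* Put

$$
a_k=2^{-k},\qquad q_k=(a_k/\theta_k)^2,\qquad\sigma_k=\theta_kq_k^{1/p}.
$$

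Direct calculation gives

$$
q_k^{1/2-1/p}=\frac{a_k}{\sigma_k},\qquad\sum_{j\ge k}q_j\le2q_k,\qquad\sigma_k\ge2\sigma_{k-1},\qquad\sigma_0\ge T^{1/2-3\delta/10}.
$$

*The decomposition.* Let $M_k=\rho NA_{S_k}$, so that $\|M_k\|\le\rho$. Define $\zeta_k$ by

$$
W_k=\rho[b]+M_{k-1}W_{k-1}+\zeta_k .
$$

The sets $S_i,S_{i+1},\dots$ depend on $\zeta_i$, so Lemma 2 does not apply to the way $\zeta_i$ actually propagates. We propagate it instead with the last operator that was fixed before it was drawn. For $1\le i\le j$, let

$$
\zeta_{i,j}=M_{i-1}^{\,j-i}\zeta_i,\qquad Z_j=\sum_{i=1}^j\zeta_{i,j},\qquad V_j=W_j-Z_j,
$$

with $Z_0=V_0=0$. Substituting, we find

$$
V_{j+1}=\rho[b]+M_jV_j+e_j,\qquad e_j=\sum_{i=1}^j(M_j-M_{i-1})\zeta_{i,j}, \tag{7}
$$

where $e_0=0$. We also use (7) to define $V_{K+1}$.

We prove the following by induction on $k$:

$$
\|V_k-V_{k-1}\|_2\le a_k/8\qquad(1\le k\le K+1), \tag{8}
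$$

$$
\Pr(X\in S_{k-1}\setminus S_k)\le q_k\qquad(1\le k\le K), \tag{9}
$$

$$
\|1_{S_k}W_k(X)\|_p\le4\sigma_k\qquad(0\le k\le K). \tag{10}
$$

Claim (10) is trivial for $k=0$. Fix $k\ge1$, and assume the claims for all smaller indices.

*Consequences of the hypothesis.* Let $i\le\min(k,K)$ and $j\ge i$. Condition on the rounds before $i$, and apply Lemma 2 with $B=A_{S_{i-1}}^{\,j-i}$. The shift commutes with $B$ and does not increase $|W(x)|$ for any $W$. Averaging $p$th powers over the earlier rounds, and using (10), we get

$$
\|\zeta_{i,j}(X)\|_p\le\rho^{\,j-i+1}(\sigma_0+4c_p\sigma_{i-1})\le\rho^{\,j-i}\sigma_i/64 .
$$

Summing over $i$, and using (10) again,

$$
\|Z_j(X)\|_p\le\sigma_j/32\quad(j\le\min(k,K)),\qquad\|1_{S_j}V_j(X)\|_p\le5\sigma_j\quad(j<k). \tag{11}
$$

Next let $1\le i\le j<k$, and let $H\in\mathcal H^d$ be any function of the data. By (5), Hölder's inequality, and (9),

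$$
\|(M_j-M_{i-1})H\|_2\le\rho\,\|1_{S_{i-1}\setminus S_j}H(X)\|_2\le2\rho\,\frac{a_i}{\sigma_i}\,\|1_{S_{i-1}}H(X)\|_p . \tag{12}
$$

This step needs no independence between $H$ and the sets. Taking $H=\zeta_{i,j}$ and summing gives

$$
\|e_j\|_2\le\frac\rho{32}\sum_{i=1}^j\rho^{\,j-i}a_i\le\rho a_j\qquad(j<k). \tag{13}
$$

*Proof of (8).* For $k=1$, we have $V_1-V_0=\rho[b]$, whose norm is at most $\rho\le a_1/8$. For $k=j+1\ge2$, equation (7) gives

$$
V_{j+1}-V_j=M_j(V_j-V_{j-1})+(M_j-M_{j-1})V_{j-1}+e_j-e_{j-1}.
$$

By (8) at index $j$, and by (11), (12) and (13), the four terms have $L^2$ norms at most $\rho a_j/8$, $5\rho a_j$, $\rho a_j$, and $2\rho a_j$. Their sum is at most $18\rho a_k\le a_k/8$.

*Proof of (9).* Write $W_k-W_{k-1}=\Delta V+\Delta Z$, where $\Delta V=V_k-V_{k-1}$ and $\Delta Z=Z_k-Z_{k-1}$. By (5), (8) and (11),

$$
\|\Delta V(X)\|_2\le a_k/8,\qquad\|\Delta Z(X)\|_p\le\sigma_k/16 .
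$$

On $S_{k-1}\setminus S_k$ we have $|W_k(x)|>\theta_k$ and $|W_{k-1}(x)|\le\theta_k/8$. So one of $|\Delta V(x)|$ and $|\Delta Z(x)|$ exceeds $\theta_k/4$. By Markov's inequality, this has probability at most

$$
\left(\frac{a_k}{2\theta_k}\right)^2+\left(\frac{\sigma_k}{4\theta_k}\right)^p\le q_k .
$$

*Proof of (10).* On $S_k$ we have $|W_k(x)|\le\theta_k$, and therefore

$$
|W_k(x)|\le|W_{k-1}(x)|+|\Delta Z(x)|+\min\{\theta_k,|\Delta V(x)|\}.
$$

The last term has $p$th moment at most $\theta_k^{p-2}a_k^2=\sigma_k^p$. Thus

$$
\|1_{S_k}W_k(X)\|_p\le4\sigma_{k-1}+\sigma_k/16+\sigma_k\le4\sigma_k .
$$

This completes the induction.

*Conclusion.* Summing (9) gives $\Pr(X\notin S)\le\theta_0^{-2}=T^{\delta/2-1}$.

The fixed point of $W\mapsto\rho[b]+M_KW$ is $W^\star=(\rho^{\,j+1}u_j)_{0\le j<d}$. By (7),

$$
V_{K+1}-V_K=(I-M_K)(W^\star-V_K)+e_K ,
$$

so (8) and (13) give $\|W^\star-V_K\|_2\le a_K$.

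For $\|v\|\le1$, the weight $|\Psi v|^2/m$ is at most $1$ and has mean at most $1/m$. By Hölder's inequality, any fixed function $h$ satisfies

$$
\left(m^{-1}E\left[h(X)^2|\Psi v|^2\right]\right)^{1/2}\le\min\left\{\|h(X)\|_2,\ m^{-1/2+1/p}\|h(X)\|_p\right\}.
$$

Now

$$
|\Psi(x)u_j|\le\rho^{-d}\left(|(W^\star-V_K)(x)|+|V_K(x)|\right).
$$

Conditionally on the data, we use the $L^2$ bound for the first term and the $L^p$ bound for the second, restricted to $S$. The result does not depend on $j$ or $v$. Averaging over the data and using (11) gives

$$
\sqrt{E\chi(S)}\le\rho^{-d}\left(a_K+5\sigma_K\,m^{-1/2+1/p}\right).
$$

Finally, $\sigma_K\le\theta_K\le T^{1/2-\delta/4+3\delta/25}$ and $m^{-1/2+1/p}\le T^{-1/2+\delta/20}\log T$. Their product is at most $T^{-2\delta/25}\log T\le2^{-K}$. □

#### 5.2.5 Estimating the Moments

With $S$ now fixed, we use fresh batches to compute $\hat u_0=\hat b$ and $\hat u_{j+1}=\hat A_S\hat u_j$ for $j<d-1$. Let $\hat b'$ be the average of $\psi$ over the last labeled batch. For $0\le j<d$, we estimate

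$$
\mu_j=\langle b,A_S^jb\rangle\qquad\text{by}\qquad\hat\mu_j=\langle\hat b',\hat u_j\rangle .
$$

The vector $\hat u_j$ may be very far from $u_j$. What matters is that its error is small in each fixed direction.

**Lemma 4.** *Conditionally on the data used to construct $S$,*

$$
E(\hat\mu_j-\mu_j)^2\le2^j\left(T^{-\delta/2}+\chi(S)\right).
$$

*Proof.* By independence, $E\hat u_j=u_j$. Let $\eta_j=\sup_{\|v\|\le1}E\langle\hat u_j-u_j,v\rangle^2$. By (6), $\eta_0\le1/\ell'$. We have

$$
\hat u_{j+1}-u_{j+1}=A_S(\hat u_j-u_j)+(\hat A_S-A_S)\hat u_j ,
$$

and the second term has mean zero given $\hat u_j$. For $\|v\|\le1$,

$$
\begin{aligned}
E\langle(\hat A_S-A_S)\hat u_j,v\rangle^2&\le m^{-1}E\left[1_S\langle\hat u_j,\Psi^*\Psi v\rangle^2\right]\\
&\le m^{-1}E\left[1_S\langle\Psi u_j,\Psi v\rangle^2\right]+m^{-1}\eta_j\,E\|\Psi^*\Psi v\|^2\\
&\le\chi(S)+\eta_j .
\end{aligned}
$$

The second line splits $\hat u_j$ into its mean and its fluctuation, which is independent of $X$. The third uses $\|\Psi^*\Psi v\|^2\le m|\Psi v|^2$ and (5). Thus $\eta_{j+1}\le2\eta_j+\chi(S)$, and $\eta_j\le2^j(1/\ell'+\chi(S))$.

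In the same way,

$$
E\|\hat u_{j+1}\|^2\le E\|\hat u_j\|^2+m^{-1}E\|\Psi^*\Psi\hat u_j\|^2\le2E\|\hat u_j\|^2 ,
$$

and $E\|\hat u_0\|^2\le1+D/\ell'$ by (6).

The error $\hat\mu_j-\mu_j$ is the sum of the uncorrelated terms $\langle\hat b'-b,\hat u_j\rangle$ and $\langle b,\hat u_j-u_j\rangle$. Hence

$$
E(\hat\mu_j-\mu_j)^2\le\frac{E\|\hat u_j\|^2}{\ell'}+\eta_j\le2^j\left(\frac2{\ell'}+\frac D{\ell'^2}+\chi(S)\right).
$$

Since $\ell'\ge T^\delta\sqrt{1+D}/\log T$, the first two terms in parentheses add up to at most $T^{-\delta/2}$. □

#### 5.2.6 Recovering the Value from the Moments

Put $\nu=1/(2s)$, so that $d\sqrt\nu=\log(8/\varepsilon)$ and $\nu\le1/2$. Let $\mathrm{Ch}_d$ be the Chebyshev polynomial of the first kind of degree $d$, and define

$$
R(z)=\frac{\mathrm{Ch}_d(1-2z)}{\mathrm{Ch}_d(1+2\nu)},\qquad\frac{1-R(z)}{z+\nu}=\sum_{j=0}^{d-1}\beta_jz^j .
$$

The second expression is a polynomial because $R(-\nu)=1$. Our estimator is

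$$
\hat Q=\frac1\ell\sum_{i=1}^\ell|t_i|^2-\sum_{j=0}^{d-1}\beta_j\hat\mu_j .
$$

*Sampling error.* The polynomial $\mathrm{Ch}_d(1-2z)$ has only positive real roots. Its modulus on the unit circle is therefore at most $\mathrm{Ch}_d(3)\le6^d$. Cauchy's estimate then gives $|\beta_j|\le4\cdot6^d$. By Lemmas 3 and 4, and since $(9/\rho)^d\le T^{\delta/100}$,

$$
\Big\|\sum_j\beta_j(\hat\mu_j-\mu_j)\Big\|_2\le4d\,(6\sqrt2)^d\left(T^{-\delta/4}+6\rho^{-d}2^{-K}\right)\le52\,d\,T^{-3\delta/100}.
$$

The average of the $|t_i|^2$ has $L^2$ error at most $T^{-\delta/2}$. The two errors together are at most $T^{-\delta/50}$. So except with probability $16\varepsilon^{-2}T^{-\delta/25}$,

$$
\Big|\hat Q-E|t|^2+\sum_j\beta_j\mu_j\Big|\le\varepsilon/4 . \tag{14}
$$

*Polynomial error.* On $[0,1]$ we have

$$
|R(z)|\le2(1+2\sqrt\nu)^{-d}\le2e^{-d\sqrt\nu}=\varepsilon/4 .
$$

Let $\Gamma=\langle b,(A_S+\nu I)^{-1}b\rangle$. By the spectral theorem,

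$$
\Big|\sum_j\beta_j\mu_j-\Gamma\Big|\le\varepsilon\Gamma/4 . \tag{15}
$$

*Comparison with the value.* By Lemma 3 and Markov's inequality, the complement of $S$ has mass at most $\alpha=T^{\delta-1}$, except with probability $T^{-\delta/2}$. Fix such an $S$, and put

$$
b_S=E[1_S\Psi^*t],\qquad\Gamma_S=\langle b_S,(A_S+\nu I)^{-1}b_S\rangle .
$$

By (5) and (6), $\|b_S\|\le1$ and $\|b-b_S\|\le\sqrt{\alpha+T^{-\delta}}$. Hence

$$
|\Gamma-\Gamma_S|\le2\nu^{-1}\sqrt{\alpha+T^{-\delta}}=o(1). \tag{16}
$$

Completing the square, and then substituting $v=(2P)^{1/2}w$, gives

$$
\begin{aligned}
E[1_S|t|^2]-\Gamma_S&=\min_v\ E\left[1_S|\Psi v-t|^2\right]+\nu\|v\|^2\\
&=\min_w\ E\left[1_S|\Phi w-t|^2\right]+\|w\|^2+\langle w,\hat\Sigma w\rangle/s .
\end{aligned}
$$

This minimum is at least $Q_\alpha$, by definition. It is at most $Q_0+\varepsilon/4$, as we see by taking $w=w^\star$ and using Lemma 1. It is also nonnegative, so $\Gamma_S\le1$.

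Now $E|t|^2$ and $E[1_S|t|^2]$ differ by at most $\alpha$. By (14), (15) and (16), $\hat Q$ is therefore within $\varepsilon/2+o(1)$ of this minimum, which proves (2). The total failure probability is at most

$$
2/T+T^{-\delta/2}+16\varepsilon^{-2}T^{-\delta/25}\le T^{-\delta/30}.
$$

*Computation.* Every vector formed by the estimator is a combination of the vectors $\Psi(x)^*z$ at sample points $x$. All the norms, inner products, and membership tests for the sets $S_k$ can therefore be computed from the matrices

$$
\Psi(x)\Psi(x')^*=\tfrac12\,\Phi(x)P^{-1}\Phi(x')^* .
$$

The Sherman-Morrison-Woodbury formula expresses these through kernel values and the inverse of one matrix of order $rn_0$. □

## 6 Conclusions

For bounded kernels, bounded labels and squared loss, we have found the minimax number of examples needed to evaluate a pair of views, up to the effect of an event of probability $T^{\delta-1}$. It is smaller by a logarithmic factor than the number that training can require. The number of labels need only be about the square root of the trace in the Rademacher bound, times $T^\delta$. No assumption on the dependence between the views is involved.

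The result is asymptotic, and our constants are too large to recommend the estimator in its present form. We have not determined the exact tradeoff as $\delta$ tends to zero. The proof also relies on the objective being quadratic, and we do not know whether views can be evaluated from a sublinear sample under the hinge or logistic loss.
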